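\documentclass[a4paper,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{main}{Theorem}
\renewcommand{\themain}{\Alph{main}}

\newcommand{\M}{\mathcal M}
\newcommand{\V}{\mathcal V}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\GG}{\mathbb G}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\CIS}[1]{\langle\!\langle #1\rangle\!\rangle}

\title[Faithful double Markovian distributions]
{Faithful Gaussian double Markovian distributions and a phase transition}
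\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Gaussian, conditional independence, graphical models,
faithfulness, transversality, random graphs}

\begin{document}

\begin{abstract}
Two graphs $G$ and $H$ on $n$ vertices prescribe zeros in the inverse of a
covariance matrix and in the matrix itself. We show that if $G\cap H$
satisfies a pseudorandomness condition and $n$ is large, then separation in
the two graphs gives all conditional independence statements valid on this
model. If moreover $G\cap H$ is pseudorandom at constant density and
$\deg_G v+\deg_H v\ge(1+\eps)n$ for all $v$, then one Gaussian distribution
satisfies these statements and no others, and the constraints are transverse
at it. The constant $1$ is optimal. For independent random graphs of fixed
densities $p$ and $q$, the existence of such a faithful and transverse
distribution has a sharp threshold at $p+q=1$.
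\end{abstract}

\maketitle

\section{Introduction}

Throughout, $G$ and $H$ are simple graphs on $N=\{1,\dots,n\}$. We write
$\Sigma=(\sigma_{ij})$ and $\Sigma^{-1}=(k_{ij})$. Boege, Kahle, Kretschmer
and R\"ottger \cite{BKKR} introduced the \emph{Gaussian double Markovian
model} $\M(G,H)$ of all positive definite matrices satisfying
\begin{equation}\label{eq:model}
 k_{ij}=0\quad(ij\notin G),\qquad\qquad \sigma_{ij}=0\quad(ij\notin H),
\end{equation}
where $i\ne j$. A conditional independence (CI) statement $(ij|C)$, with
$C\subseteq N\setminus\{i,j\}$, holds for $\Sigma$ if
$\det\Sigma_{iC,jC}=0$. The \emph{double Markov relation} $\CIS{G,H}$
consists of those $(ij|C)$ for which $C$ separates $i$ from $j$ in $G$, or
$N\setminus(C\cup\{i,j\})$ separates them in $H$. These statements hold on
all of $\M(G,H)$, see \cite[Section~2.4]{BKKR}. We are concerned with the
following properties.

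\begin{definition}\label{def:main}
The relation $\CIS{G,H}$ is \emph{complete} if no further statement holds on
all of $\M(G,H)$. A matrix $\Sigma\in\M(G,H)$ is \emph{faithful} if no
further statement holds for $\Sigma$. It is \emph{transverse} if the
equations \eqref{eq:model} have linearly independent differentials at
$\Sigma$.
\end{definition}

If $G$ and $H$ are connected, a faithful matrix has no zeros in $\Sigma$ or
$\Sigma^{-1}$ beyond those in \eqref{eq:model}. Near a transverse matrix the
model is a manifold of dimension
\begin{equation}\label{eq:dim}
 n+|E_G|+|E_H|-\tbinom n2 .
\end{equation}
At such a point the likelihood ratio test of the model has a chi-square
limit with one degree of freedom for each equation \cite{Drton}.

\subsection*{Faithfulness in graphical modeling}

A faithful distribution certifies that the graphs describe a possible pattern
of dependence and independence. For a single graph, that is, when $H$ is
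complete, one always exists \cite{LM}, and almost every distribution in the
model is faithful, see also \cite{AAZ}. The proofs use a parametrization of
the model.

For two graphs, neither conclusion holds in general. The relation $\CIS{G,H}$
can be incomplete even when it is a gaussoid \cite[Example~2.18]{BKKR}, and
\cite[Question~2.19]{BKKR} asks for a separation criterion producing all valid
statements. The difficulty comes largely from the common non-edges. If there
are none, every point is transverse \cite[Theorem~3.8]{BKKR}. A common
non-edge imposes $\sigma_{ij}=k_{ij}=0$. These equations have proportional
differentials at the identity, so they require a cancellation among terms of
higher order. Boege \cite{BoegeTwo} found faithful matrices when $G=H$ has a
single non-edge and $n\ge4$. The effect of one additional CI statement on a
directed graphical model is studied in \cite{DHHM}. Arbitrary collections of
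Gaussian CI statements can encode arbitrary polynomial systems
\cite{BoegeUniv}.

A typical pair of graphs has of the order of $n^2$ common non-edges. We show
that the required cancellations can be arranged simultaneously, without
creating any other independence, almost up to the point where the count
\eqref{eq:dim} leaves no parameters. We know of no earlier faithfulness
result for typical pairs.

\begin{example}\label{ex:cubes}
Let $n\equiv1\pmod 3$ be a large prime. There is a positive definite
$n\times n$ matrix such that both the matrix and its inverse vanish exactly at
the positions $(i,j)$ for which $i-j$ is a non-zero cube modulo $n$. Likewise,
for fixed $p>1/2$, almost every graph of density $p$ is the exact zero pattern
of both a positive definite matrix and its inverse. See Example~\ref{ex:verify}.
\end{example}

\subsection*{Overview of results}

Our structural hypothesis concerns only the common edges. For a graph $\Gamma$
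and $X,Y\subseteq N$, let $e_\Gamma(X,Y)$ count the adjacent pairs in
$X\times Y$. We always assume $0<\eps<1$.

\begin{definition}\label{def:mixing}
A graph on $N$ is \emph{$(d,\eps)$-mixing} if any two vertices have at least
$dn$ common neighbors, and there are a spanning subgraph $\Gamma$ and a number
$d'\in[d,1]$ with
\begin{equation}\label{eq:disc}
 \bigl|e_\Gamma(X,Y)-d'|X||Y|\bigr|\le n^{2-\eps}
 \qquad\text{for all }X,Y\subseteq N.
\end{equation}
\end{definition}

Condition \eqref{eq:disc} is a quantitative form of quasirandomness
\cite{CGW}. Adding edges preserves mixing. By Chernoff's bound, the random
graph $\GG(n,r)$ with $r\ge n^{-1/3}$ is $(r^2/2,1/3)$-mixing \emph{with high
probability} (whp), meaning with probability tending to $1$.

The first result answers \cite[Question~2.19]{BKKR} for all pairs with mixing
intersection, and thus for almost all pairs.

\begin{main}[Theorem~\ref{thm:complete}]\label{A}
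If $G\cap H$ is $(d,\eps)$-mixing with $d\ge n^{-\eps/10}$ and
$n\ge n_0(\eps)$, then $\CIS{G,H}$ is complete.
\end{main}

Completeness allows a different counterexample for each statement. Our main
theorem provides a single matrix which refutes all of them.

\begin{main}[Theorem~\ref{thm:dense} and Example~\ref{ex:sharp}]\label{B}
Let $G\cap H$ be $(\eps,\eps)$-mixing, let $n\ge n_0(\eps)$, and suppose that
\[
 \deg_G v+\deg_H v\ge(1+\eps)n\qquad\text{for all }v\in N.
\]
Then $\M(G,H)$ contains faithful transverse matrices arbitrarily close to the
identity. For no $\theta<1$ does this remain true, for all $\eps$, with
$\theta n$ in place of $(1+\eps)n$, even if transversality is dropped.
\end{main}

For random pairs this locates a phase transition, which persists for
moderately sparse concentration graphs.

\begin{main}[Theorem~\ref{thm:random}]\label{C}
Let $G\sim\GG(n,p)$ and $H\sim\GG(n,q)$ be independent.
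\begin{enumerate}
\item Let $p,q\in(0,1)$ be fixed. If $p+q>1$, then whp $\M(G,H)$ contains a
faithful transverse matrix. If $p+q<1$, then whp it has no transverse point.
\item For every $\eps$ there is $c>0$ such that for $n^{-c}\le p\le1/2$ the
first conclusion holds if $1-q\le(1-\eps)p$, and the second holds if
$1-q\ge(1+\eps)p$.
\end{enumerate}
\end{main}

Thus a distribution in the graphical model of such a random graph can have
nearly as many vanishing covariances as the graph has edges, in randomly
prescribed positions. Further below the threshold we also exclude faithful
matrices which are not transverse. Let $h$ be the binary entropy function.

\begin{main}[Theorem~\ref{thm:none} and Corollary~\ref{cor:count}]\label{D}
For independent random graphs with $n^{-1/2}\le p\le1/2$ and
$h(q)\ge(2+\eps)h(p)$, whp there is no faithful matrix. On the other hand,
the number of pairs of graphs on $N$ which have a faithful matrix is
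$4^{(1-o(1))\binom n2}$.
\end{main}

Between the ranges of Theorems~\ref{C} and~\ref{D} we do not know whether
non-transverse faithful matrices exist. The case $p+q=1$ is also left open.

The proof of Theorem~\ref{B} assembles one irreducible component of the model
from small blocks. Each vertex can be coupled to most blocks, but not to all of
them. Section~\ref{sec:geometry} shows that these failures can be repaired
once many blocks are grouped together. Perturbing direct sums at transverse
points is familiar from the Strong Arnold Property and its relatives
\cite{BFHHLS}. Our analysis of the tangent cone adapts the vertex-by-vertex
method for orthogonal representations of Lov\'asz, Saks and Schrijver
\cite{LSS}, whose ideals are studied by Conca and Welker \cite{CW}.

\section{Completeness of double Markov relations}

We write $F=G\cap H$, and $D$ for the graph of common non-edges of $G$ and
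$H$. The neighborhood of $v$ in $G$ is $G(v)$, and similarly for other graphs.
The identity matrix indexed by $S$ is $\one_S$. The symbol $\log$ denotes the
natural logarithm. For the inequalities of Chernoff, Hoeffding and Azuma we
refer to \cite{AS}.

In this section we fix $(ij|C)$ and put $R=N\setminus(C\cup\{i,j\})$.

\begin{definition}
A \emph{zigzag} for $(ij|C)$ is a path $i=v_0,v_1,\dots,v_r=j$ in $F$ whose
interior vertices lie alternately in $C$ and $R$, starting with either, such
that $v_{t-1}v_{t+1}\in G$ whenever $v_t\in C$, and $v_{t-1}v_{t+1}\in H$
whenever $v_t\in R$.
\end{definition}

The definition is invariant under exchanging $(G,C)$ with $(H,R)$. As in the
usual completeness proofs for directed graphs, a path carries a small model
which refutes the statement.

\begin{lemma}\label{lem:curve}
Let $S_0$ be the vertex set of a zigzag of length $r$ for $(ij|C)$, and let
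$C_0=C\cap S_0$. There is a polynomial curve $\Theta(\lambda)$ of invertible
symmetric $S_0\times S_0$ matrices which satisfies \eqref{eq:model} for all
pairs in $S_0$, is positive definite for real $\lambda$, and has
$\Theta(0)=\one$ and $\det\Theta(\lambda)_{iC_0,jC_0}=\pm\lambda^r$.
\end{lemma}

\begin{proof}
Call the vertices of the path alternately sinks and sources, so that those in
$C$ are sinks and those in $R$ are sources. Put $\Lambda_{vw}=1$ if the sink
$v$ is next to the source $w$ on the path, and $\Lambda_{vw}=0$ otherwise.
Since $\Lambda^2=0$, the matrix
$\Theta(\lambda)=(\one+\lambda\Lambda)(\one+\lambda\Lambda)^T$ satisfies
\[
 \Theta=\one+\lambda(\Lambda+\Lambda^T)+\lambda^2\Lambda\Lambda^T,\qquad
 \Theta^{-1}=\one-\lambda(\Lambda+\Lambda^T)+\lambda^2\Lambda^T\Lambda .
\]
The off-diagonal entries of $\Lambda\Lambda^T$ join the two neighbors of an
interior source, and these are adjacent in $H$. Those of $\Lambda^T\Lambda$
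join the two neighbors of an interior sink, and these are adjacent in $G$. So
\eqref{eq:model} holds. In the order of the path, the principal submatrix of
$\Theta$ on $C_0\cup\{i,j\}$ is tridiagonal. Up to sign, the minor in question
is the product of its superdiagonal entries, which is $\lambda^r$.
\end{proof}

\begin{theorem}\label{thm:complete}
Let $F$ be $(d,\eps)$-mixing with $d\ge n^{-\eps/10}$ and $n\ge n_0(\eps)$.
Every statement outside $\CIS{G,H}$ has a zigzag with at most
$n^{1-2\eps/5}$ vertices. In particular, $\CIS{G,H}$ is complete.
\end{theorem}

\begin{proof}
Call a set of vertices \emph{large} if it has at least $dn/3$ elements. We
first prove an embedding property.
\begin{itemize}
\item[$(*)$] Given a list $X_1,X_2,\dots$ of at most $n^{1-2\eps/5}$ large
sets and at most $n^{1-2\eps/5}$ forbidden vertices, there are distinct
non-forbidden $x_t\in X_t$ with $x_tx_u\in F$ whenever $1\le|t-u|\le2$.
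\end{itemize}
Let $\Gamma$ be as in Definition~\ref{def:mixing}. If $|Y|\ge d^2n/6$, then by
\eqref{eq:disc} the number of vertices with fewer than $d|Y|/2$
$\Gamma$-neighbors in $Y$ is at most
$2n^{2-\eps}/(d|Y|)\le12n^{1-7\eps/10}$. Choose successively
$x_t\in X_t\cap\Gamma(x_{t-1})\cap\Gamma(x_{t-2})$ so that it is
$\Gamma$-adjacent to at least a fraction $d/2$ of each of the sets
$X_{t+1}\cap\Gamma(x_{t-1})$ and $X_{t+2}$. Terms with indices out of range
are omitted. Inductively, $x_t$ is chosen from a set of size at least
$d^3n/12\ge n^{1-3\eps/10}/12$. This exceeds the number of exceptional, used
and forbidden vertices, which proves $(*)$.

Now let $(ij|C)\notin\CIS{G,H}$. Then $i$ and $j$ are joined by a path in $H$
with interior in $C$, and by a path in $G$ with interior in $R$.

\emph{Case 1: the sets $H(a)\cap C$ and $G(a)\cap R$ are large for both
$a\in\{i,j\}$.} One of $F(a)\cap C$ and $F(a)\cap R$ is large. Accordingly
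choose $(X_a,Y_a)$ to be
\[
 (F(a)\cap C,\ G(a)\cap R)\qquad\text{or}\qquad(F(a)\cap R,\ H(a)\cap C).
\]
If one of $Y_i,Y_j$ lies in $C$ and the other in $R$, apply $(*)$ to the list
$X_i,Y_i,Y_j,X_j$. Otherwise apply it to $X_i,Y_i,X_i,Y_j,X_j$. The resulting
vertices form the interior of a zigzag.

\emph{Case 2: one of these four sets is not large.} By symmetry we may assume
that it is $H(a)\cap C$. For every vertex $v$, the set
$F(v)\cap F(a)\subseteq H(a)$ has at least $dn$ elements. Hence $F(v)\cap R$
is large.

Let $i=c_0,\dots,c_u=j$ be a shortest path in $H$ with interior in $C$. It is
induced in $H$, so \eqref{eq:disc} applied to its vertex set gives
$d(u+1)^2\le2n+n^{2-\eps}$. Thus $u+1\le2n^{1-9\eps/20}$. Put
$W_t=F(c_{t-1})\cap F(c_t)$. If $W_t\cap R$ is large, insert a vertex from
this set between $c_{t-1}$ and $c_t$. Otherwise $W_t\cap C$ is large, and we
insert three vertices, taken in this order from
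\[
 F(c_{t-1})\cap R,\qquad W_t\cap C,\qquad F(c_t)\cap R.
\]
Choose all inserted vertices by one application of $(*)$, with
$c_0,\dots,c_u$ forbidden. The result is a path in $F$ whose interior
alternates between $R$ and $C$. The two neighbors of a singly inserted vertex
are $c_{t-1}$ and $c_t$, which are adjacent in $H$. The two neighbors of every
other interior vertex are adjacent in $F$. So the path is a zigzag, with at
most $4u+1$ vertices.

Finally, for real $\lambda\neq0$ the matrix $\Theta(\lambda)\oplus\one$ from
Lemma~\ref{lem:curve} lies in $\M(G,H)$ and violates $(ij|C)$.
\end{proof}

\section{Geometry near block-diagonal matrices}\label{sec:geometry}

To obtain a faithful matrix we place counterexamples to all statements in one
irreducible variety. For $U\subseteq N$, let $\V(U)$ be the variety of
invertible complex symmetric $U\times U$ matrices satisfying \eqref{eq:model}
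for all pairs in $U$. Transversality in $\V(U)$ refers to these equations, and
\emph{component} means irreducible component.

\subsection{Cores and direct sums}

\begin{definition}
A \emph{core} on $U$ is a component $Z$ of $\V(U)$ which has transverse
positive definite points in every Euclidean neighborhood of $\one_U$.
\end{definition}

A core contains $\one_U$. Near a real transverse point, $\V(U)$ is smooth and
its real points form a manifold of full dimension. Therefore the transverse
positive definite points in any neighborhood of $\one_U$ are Zariski dense in
the core.

Let $P\in\V(U)$ and $s\notin U$. Consider the linear forms
\begin{equation}\label{eq:forms}
 x\mapsto x_v\quad(v\in U\setminus H(s)),\qquad\qquad
 x\mapsto(P^{-1}x)_v\quad(v\in U\setminus G(s))
\end{equation}
on $\CC^U$, and let $L_s(P)$ be their common kernel. We say that $s$
\emph{fits} $P$ if the forms are linearly independent. The substitution $x=Py$
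shows that
\begin{equation}\label{eq:fit}
 s\text{ fits }P\iff P_{\,U\setminus H(s),\ U\cap G(s)}
 \text{ has linearly independent rows.}
\end{equation}

\begin{definition}
A vertex \emph{fits} a core $Z$ on $U$ if it lies outside $U$ and fits some
point of $Z$. If $s\ne t$ both fit $Z$, then $\rho_Z(s,t)$ is the largest rank
of the bilinear form $\beta(x,y)=x^TP^{-1}y$ on $L_s(P)\times L_t(P)$, over
all $P\in Z$ which both vertices fit. The core \emph{links} $s$ and $t$ if both
fit it and $\rho_Z(s,t)\ge1$.
\end{definition}

Fitting is a Zariski open condition. Where $s$ and $t$ fit, the spaces $L_s$
and $L_t$ form vector bundles, so the largest rank is attained on a dense open
set. Call $P\in Z$ \emph{general} if it is positive definite and transverse,
every vertex which fits $Z$ fits $P$, and all ranks $\rho_Z(s,t)$ are attained
at $P$. The general points in any neighborhood of $\one_U$ are Zariski dense in
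$Z$.

\begin{lemma}\label{lem:join}
Let $Z_a$, $a\in A$, be cores on disjoint sets $U_a$, and suppose that every
vertex of $U_b$ fits $Z_a$ whenever $a\neq b$.
\begin{enumerate}
\item Exactly one component $Z_A$ of $\V(\bigcup_aU_a)$ contains
$\bigoplus_aZ_a$, and it is a core.
\item For non-empty $A'\subseteq A$ we have $Z_{A'}\oplus\one\subseteq Z_A$.
\item A vertex which fits all $Z_a$ fits $Z_A$. For two such vertices,
$\rho_{Z_A}(s,t)\ge\sum_a\rho_{Z_a}(s,t)$.
\end{enumerate}
\end{lemma}

We call $Z_A$ the \emph{join} of the cores.

\begin{proof}
Let $v\in U_a$ and $w\in U_b$. At $\bigoplus_aP_a$, the differentials of
$\sigma_{vw}$ and $k_{vw}$ depend only on the $(a,b)$ block $X$ of a tangent
vector. They are $X_{vw}$ and $-(P_a^{-1}XP_b^{-1})_{vw}$. So transversality
can be tested block by block. For $a=b$ it is transversality of $P_a$. For
$a\ne b$ and $P_b=\one$, the forms involving column $w$ of $X$ are, up to
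sign, the forms \eqref{eq:forms} for $w$ and $P_a$. They are independent if
$P_a$ is general.

Each block thus gives a non-empty open condition on the irreducible variety
$\bigoplus_aZ_a$. Its positive definite points near the identity are Zariski
dense, so some of them satisfy all these conditions. A transverse point lies on
only one component, and (1) follows.

For a proper subset $A'$, the irreducible variety
$Z_{A'}\oplus Z_{A\setminus A'}$ contains $\bigoplus_aZ_a$ and therefore lies in
$Z_A$. As $\one\in Z_{A\setminus A'}$, this gives (2). At a direct sum of
general points, the forms \eqref{eq:forms} and $\beta$ split into direct sums,
which gives (3).
\end{proof}

\subsection{A system of quadrics}

If $S$ contains a common non-edge, then $P\oplus\one_S$ is not transverse. The
next lemma will describe the tangent cone at such a point. All vector spaces,
forms and polynomials in it are defined over $\RR$, and all varieties are taken
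over $\CC$.

\begin{lemma}\label{lem:quadrics}
Let $\beta$ be a symmetric bilinear form, and let $L_s$, $s\in S$, be subspaces
such that $\beta$ has rank at least $3|S|$ on $L_s\times L_t$ for $s\ne t$.
Let $\mathcal E$ be a set of pairs in $S$, and let $c_{st}$,
$st\in\mathcal E$, be polynomials on a vector space $\mathbb A$. Define
$X_S\subseteq\mathbb A\times\prod_sL_s$ by the equations
\[
 q_{st}:=\beta(x_s,x_t)+c_{st}=0\qquad(st\in\mathcal E).
\]
\begin{enumerate}
\item $X_S$ is irreducible of codimension $|\mathcal E|$. Its real points at
which the $dq_{st}$ are independent are Zariski dense. The $q_{st}$ generate a
prime ideal.
\item Let $L$ be a subspace such that $\beta$ has rank at least $3|S|$ on
every $L_s\times L$. The locus where the forms $\beta(x_s,\cdot)|_L$,
$s\in S$, are dependent is empty or has codimension greater than $|S|$ in
$X_S$.
\end{enumerate}
\end{lemma}

\begin{proof}
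We use induction on $u=|S|$, the case $u=0$ being trivial. Write
$X_{S\setminus s}$ for the variety defined by the equations not involving $s$.

(1) Fix $s\in S$, and let $r\le u-1$ be the number of equations involving $s$.
By Krull's theorem, every component of $X_S$ has dimension at least
\[
 \delta=\dim X_{S\setminus s}+\dim L_s-r .
\]
Let $\mathcal B\subseteq X_{S\setminus s}$ be the closed locus given by (2) for
$S\setminus s$ and $L=L_s$. It is empty or of codimension greater than $r$. Its
preimage in $X_S$ therefore has dimension less than $\delta$ and contains no
component.

Outside $\mathcal B$, the $r$ equations are affine-linear in $x_s$ with
independent linear parts. There $X_S$ is an affine bundle, Zariski locally
trivial over $\RR$, and the Jacobian matrix is block triangular with a new
diagonal block of full rank. This proves irreducibility, the dimension, and the
claim on real points. The ideal defines a generically reduced complete
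intersection, so it is radical, and hence prime.

(2) Consider the locus where the form indexed by $s$ lies in the span of the
other $u-1$ forms, and project it to $X_{S\setminus s}$. The map $L_s\to L^*$
has rank at least $3u$. So each fiber lies in a subspace of $L_s$ of
codimension at least $3u-(u-1)=2u+1$. By (1),
\[
 \dim X_S\ge\dim X_{S\setminus s}+\dim L_s-(u-1).
\]
The locus thus has codimension at least $u+2$ in $X_S$. Take the union over
$s$.
\end{proof}

\subsection{Absorbing vertices}

\begin{proposition}\label{prop:absorb}
Let $Z$ be a core on $U$. Let $S$ be a set of vertices which fit $Z$, with
$\rho_Z(s,t)\ge3|S|$ for all distinct $s,t\in S$.
\begin{enumerate}
\item Exactly one component $Z^+$ of $\V(U\cup S)$ contains $Z\oplus\one_S$,
and it is a core. For general $P\in Z$, no other component passes through
$P\oplus\one_S$.
\item Let $v\neq w$ be vertices outside $S$ which fit $Z$, with
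$\rho_Z(v,s),\rho_Z(w,s)\ge3|S|$ for all $s\in S$. Then $v$ and $w$ fit
$Z^+$, and
\[
 \rho_{Z^+}(v,w)\ge\rho_Z(v,w)-2|S| .
\]
\end{enumerate}
\end{proposition}

Nothing is assumed about the edges inside $S\cup\{v,w\}$. This is what will
allow us to repair failures.

\begin{proof}
Fix a general $P\in Z$. Put $\Sigma_0=P\oplus\one_S$ and $L_s=L_s(P)$, and let
$\mathcal E$ be the set of edges of $D$ inside $S$. Let $Y$ be defined by all
equations of $\V(U\cup S)$ except $k_{st}=0$ for $st\in\mathcal E$. Each pair
in $S$ now carries at most one equation. By the block computation in
Lemma~\ref{lem:join}, the equations of $Y$ have independent differentials at
$\Sigma_0$. The tangent space $T$ of $Y$ at $\Sigma_0$ consists of the matrices
\[
 \xi=\begin{pmatrix}\dot P&X\\X^T&E\end{pmatrix},
\]
where $\dot P\in T_PZ$, column $s$ of $X$ is a vector $x_s\in L_s$, and $E$ is
symmetric and supported on the diagonal and the edges of $F$.

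Write $\Delta=\Sigma-\Sigma_0$. For $st\in\mathcal E$, expanding the inverse
gives
\[
 k_{st}=-\Delta_{st}+(\Delta\Sigma_0^{-1}\Delta)_{st}+O(\|\Delta\|^3).
\]
Since $\Delta_{st}=0$ on $Y$, the restriction of $k_{st}$ to $Y$ vanishes to
second order, with quadratic part
\[
 q_{st}(\xi)=\beta(x_s,x_t)+(E^2)_{st}.
\]
Lemma~\ref{lem:quadrics} applies to these quadrics, with $\mathbb A$ the space
of all $(\dot P,E)$.

\emph{Uniqueness of the component.} Let
$\mathcal O=\mathcal O_{Y,\Sigma_0}/(k_{st}:st\in\mathcal E)$. Its dimension is
at least $\dim T-|\mathcal E|$. Its associated graded ring has the same
dimension as $\mathcal O$ and is a quotient of $\CC[T]/(q_{st})$, which is a
domain of dimension $\dim T-|\mathcal E|$. A proper quotient would have smaller
dimension, so the two graded rings agree. Hence $\mathcal O$ is a domain, and
only one component of $\V(U\cup S)$ passes through $\Sigma_0$. The irreducible
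variety $Z\oplus\one_S$ lies in some component $Z^+$, which must be this one.

\emph{Real transverse points.} Let $\xi$ be a real point of $X_S$ at which the
$dq_{st}$ are independent. Choose a real analytic local parametrization
$\varphi$ of $Y$ by $T$ with $\varphi(0)=\Sigma_0$ and $d\varphi_0=\mathrm{id}$.
The functions $\lambda^{-2}k_{st}(\varphi(\lambda\zeta))$ are analytic in
$(\lambda,\zeta)$ and equal $q_{st}(\zeta)$ at $\lambda=0$. The implicit
function theorem gives a real analytic curve
\begin{equation}\label{eq:arc}
 \Sigma(\lambda)=\Sigma_0+\lambda\xi+O(\lambda^2)
\end{equation}
in $\V(U\cup S)$. For small $\lambda\neq0$ the differentials of the
$k_{st}|_Y$ are independent at $\Sigma(\lambda)$. So $\Sigma(\lambda)$ is a
transverse positive definite point of $Z^+$. As $P$ can be taken arbitrarily
close to $\one_U$, this proves (1).

\emph{Proof of (2).} By Lemma~\ref{lem:quadrics} we can choose $\xi$ so that, in
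addition, the forms $\beta(x_s,\cdot)$, $s\in S$, are independent on $L_v(P)$
and on $L_w(P)$. Consider the forms \eqref{eq:forms} for $v$ at
$\Sigma(\lambda)$, as functions of $y\in\CC^{U\cup S}$. For $s\in S\cap D(v)$,
both $y_s$ and $(\Sigma(\lambda)^{-1}y)_s$ occur. Replace the second by
\[
 \lambda^{-1}\bigl(y_s-(\Sigma(\lambda)^{-1}y)_s\bigr).
\]
This does not change the span for $\lambda\ne0$. By \eqref{eq:arc}, the new form
tends to $(\xi\Sigma_0^{-1}y)_s$ as $\lambda\to0$. For $y$ supported on $U$ the
limit is $\beta(x_s,y)$.

The remaining forms tend to the forms for $v$ at $P$ and to distinct
coordinates $y_s$ with $s\in S$. These are independent and vanish on
$L_v(P)\oplus0$, while the limits of the replaced forms are independent on
$L_v(P)\oplus0$. So the whole limiting system is independent. Consequently $v$
fits $\Sigma(\lambda)$ for small $\lambda\ne0$, and $L_v(\Sigma(\lambda))$
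converges to a space containing
\[
 \{y\in L_v(P):\beta(x_s,y)=0\text{ for all }s\in S\}\oplus0 .
\]
The same holds for $w$. Restricting each argument of a bilinear form to a
subspace of codimension $|S|$ lowers its rank by at most $2|S|$. Lower
semicontinuity of the rank finishes the proof.
\end{proof}

\subsection{The local-to-global theorem}

\begin{definition}
Let $\ell$ be an integer with $\log n\le\ell\le n^{1/100}$. An
\emph{$\ell$-tiling} of $(G,H)$ is a family of cores, called \emph{tiles}, on
disjoint sets of a common size $m\le\ell$, such that
\begin{enumerate}
\item at most $n/\ell^{20}$ vertices are uncovered, and
\item any two vertices are linked by all but at most a fraction $\ell^{-20}$ of
the tiles.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:local}
Let $n$ exceed a suitable absolute constant. Suppose that $(G,H)$ has an
$\ell$-tiling, and that every statement outside $\CIS{G,H}$ has a zigzag with
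at most $n/\ell^6$ vertices. Then $\M(G,H)$ contains faithful transverse
matrices arbitrarily close to the identity.
\end{theorem}

\begin{proof}
\emph{Step 1: grouping the tiles.} Order the tiles uniformly at random and cut
the list into \emph{groups} of $\ell^3$ tiles, discarding the remainder. A given
group contains $\ell$ or more tiles which fail to link a given pair with
probability at most
\[
 \binom{\ell^3}{\ell}\ell^{-20\ell}\le\ell^{-17\ell}\le n^{-17}.
\]
So the following holds with probability $1-o(1)$.
\begin{itemize}
\item[$(\dagger)$] For every pair of vertices and every group, fewer than $\ell$
tiles of the group fail to link the pair.
\end{itemize}
Call a group \emph{clean} if each of its tiles links every pair of vertices
taken from its other tiles. A group has at most $\ell^8$ pairs of vertices. Once
the tiles containing a pair are fixed, the tile in any other position fails to
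link it with probability at most $2\ell^{-20}$. Hence a group is unclean with
probability at most $2\ell^{-9}$. By Markov's inequality, there is an ordering
for which $(\dagger)$ holds and at most a fraction $4\ell^{-9}$ of the groups is
unclean. Fix such an ordering. The clean groups cover all but at most
$6n/\ell^9$ vertices.

\emph{Step 2: repairing the failures.} The tiles of a clean group have a join
$Z$ by Lemma~\ref{lem:join}. We claim that \emph{any} two vertices $v,w$ outside
the group fit $Z$ and satisfy
\begin{equation}\label{eq:link}
 \rho_Z(v,w)\ge\ell^3/2 .
\end{equation}
Let $S$ be the union of the vertex sets of those tiles in the group which do not
link $v$ and $w$. By $(\dagger)$ we have $|S|\le\ell^2$. Let $Z'$ be the join of
the other tiles. The vertices $v,w$ fit each of these tiles, and so do the
vertices of $S$ because the group is clean. By $(\dagger)$ and
Lemma~\ref{lem:join}(3), all pairs in $S\cup\{v,w\}$ satisfy
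\[
 \rho_{Z'}\ge\ell^3-2\ell\ge3|S|.
\]
So Proposition~\ref{prop:absorb} applies to $Z'$ and $S$. The resulting
component is $Z$, by Lemma~\ref{lem:join}(2). Thus $v$ and $w$ fit $Z$, and
$\rho_Z(v,w)\ge\ell^3-2\ell-2\ell^2$. This gives \eqref{eq:link}.

\emph{Step 3: one component.} Let $Z_a$, $a\in A$, be the joins of the clean
groups. Each has at most $\ell^4$ vertices, and by Step 2 they satisfy the
hypothesis of Lemma~\ref{lem:join}. Given $S_0\subseteq N$ with
$|S_0|\le n/\ell^6$, let $A'\subseteq A$ index the clean groups which avoid
$S_0$. Let $S\supseteq S_0$ be the set of vertices outside these groups. Then
\[
 |S|\le n/\ell^2+6n/\ell^9\le2n/\ell^2,\qquad |A'|\ge n/(2\ell^4).
\]
By Step 2 and Lemma~\ref{lem:join}(3), all vertices of $S$ fit $Z_{A'}$, and any
two of them satisfy $\rho_{Z_{A'}}\ge n/(4\ell)\ge3|S|$.
Proposition~\ref{prop:absorb} shows that $Z_{A'}\oplus\one_S$ lies in a unique
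component of $\V(N)$, which is a core.

Let $Z^*$ be the core obtained for $S_0=\emptyset$. It contains
$Z_A\oplus\one$, and hence $Z_{A'}\oplus\one_S$ by Lemma~\ref{lem:join}(2).
Therefore every choice of $S_0$ yields the same core $Z^*$.

\emph{Step 4: faithfulness.} Let $(ij|C)\notin\CIS{G,H}$, and let $S_0$ be the
vertex set of a zigzag for it with $|S_0|\le n/\ell^6$. Take $A'$ and $S$ as in
Step 3, a general $P\in Z_{A'}$, and $\Theta$ as in Lemma~\ref{lem:curve}. The
irreducible curve
\[
 \lambda\mapsto P\oplus\Theta(\lambda)\oplus\one_{S\setminus S_0}
\]
lies in $\V(N)$ and passes through $P\oplus\one_S$. The only component through
this point is $Z^*$, so the curve lies in $Z^*$. Along it, the minor of $(ij|C)$
is $\pm\lambda^r$ times a principal minor of the positive definite matrix $P$.
Hence this minor does not vanish identically on $Z^*$.

There are finitely many statements, so all these minors are non-zero on a dense
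open subset of $Z^*$. Since $Z^*$ is a core, this subset contains transverse
positive definite matrices arbitrarily close to the identity.
\end{proof}

\section{Existence and non-existence of faithful distributions}

\subsection{Tiles from graphical models}

We use ordinary graphical models as tiles. In the following lemma a path may
consist of a single vertex.

\begin{lemma}\label{lem:tile}
Let $B$ be a clique of $H$. Then $\V(B)$ is a core. Let $s\ne t$ lie outside
$B$, and put $I_v=B\setminus H(v)$ for $v\in\{s,t\}$. Suppose that $G[B]$
contains a path $Q$ from $G(s)$ to $G(t)$ which avoids $I_s\cup I_t$. Suppose
also that, for each $v\in\{s,t\}$, the graph $G[B\setminus Q]$ contains $|I_v|$
disjoint paths from $I_v$ to $G(v)$. Then $\V(B)$ links $s$ and $t$.
\end{lemma}

\begin{proof}
Inversion identifies $\V(B)$ with the invertible matrices in a coordinate
subspace. So $\V(B)$ is irreducible and transverse everywhere, and it is a core.

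To a path, with its vertices numbered consecutively, attach the positive
definite matrix $(2^{-|a-b|})_{a,b}$. It has positive entries and a tridiagonal
inverse. For $v\in\{s,t\}$, take the direct sum of these matrices over the
$|I_v|$ given paths, extended by the identity to $B\setminus Q$. Each path
contains exactly one vertex of $I_v$, so the rows in \eqref{eq:fit} have
disjoint non-empty supports. Thus $v$ fits $\V(B\setminus Q)$, and both $s$ and
$t$ fit a general point $P'$ of it.

Let $P''$ be the matrix attached to $Q$, and let $a\in G(s)$ and $b\in G(t)$ be
the ends of $Q$. Since $Q$ avoids $I_s\cup I_t$, both vertices fit
$P=P'\oplus P''$, and $Pe_a\in L_s(P)$ and $Pe_b\in L_t(P)$ for the unit
vectors $e_a,e_b$. Finally, $\beta(Pe_a,Pe_b)=P_{ab}\ne0$.
\end{proof}

\subsection{The degree condition}

\begin{theorem}\label{thm:dense}
Let $F$ be $(\eps,\eps)$-mixing, let $n\ge n_0(\eps)$, and let
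$\deg_Gv+\deg_Hv\ge(1+\eps)n$ for all $v$. Then $\M(G,H)$ contains faithful
transverse matrices arbitrarily close to the identity.
\end{theorem}

\begin{proof}
Put $\ell=\lceil\log n\rceil$, $\gamma=\ell^{-20}$ and
$m=\lceil(\log\log n)^2\rceil$. By Theorems~\ref{thm:complete}
and~\ref{thm:local} it suffices to find an $\ell$-tiling. Writing $\chi$ for
indicator functions, consider
\[
 f_s=\chi_{F(s)}-\chi_{D(s)},\qquad f_{st}=\chi_{F(s)\cap F(t)} .
\]
These are at most $n^2$ functions $N\to\{-1,0,1\}$. Each has mean at least
$\eps$, by the mixing condition and the identity
$|F(s)|-|D(s)|=\deg_Gs+\deg_Hs-(n-1)$.

Let $B$ be a clique of $F$ avoiding $s$ and $t$, on which $f_s$, $f_t$ and
$f_{st}$ all have positive sum. Then Lemma~\ref{lem:tile} applies. Indeed, take
for $Q$ a single common $F$-neighbor $z$ of $s$ and $t$. For $v\in\{s,t\}$,
match $B\cap D(v)$ into $(B\cap F(v))\setminus\{z\}$. The other vertices of
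$I_v$ lie in $G(v)$ and serve as paths by themselves. So $\V(B)$ links $s$ and
$t$.

Let $\Gamma$ and $d'$ be as in Definition~\ref{def:mixing}. For any
$X_1,\dots,X_m\subseteq N$, the number of ordered cliques of $\Gamma$ in
$X_1\times\dots\times X_m$ differs from $(d')^{\binom m2}\prod_a|X_a|$ by at
most $\binom m2n^{m-\eps}$. To see this, replace the edge indicators by $d'$ one
at a time, and apply \eqref{eq:disc} with the other $m-2$ vertices fixed.

Our parameters satisfy $m^23^m\gamma^{-m}\eps^{-m^2}=n^{o(1)}$. It follows that
every $W\subseteq N$ with $|W|\ge\gamma n$ contains $m$-cliques of $\Gamma$.
Moreover, for any $f\colon N\to\{-1,0,1\}$, the values of $f$ on a uniformly
random ordered $m$-clique in $W$ are within total variation distance
$n^{-\eps/2}$ of its values at $m$ independent uniform elements of $W$.

Start with $W_0=N$. As long as $|W_a|\ge\gamma n$, choose a uniformly random
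$m$-clique $B_a$ of $\Gamma$ in $W_a$ and put $W_{a+1}=W_a\setminus B_a$. The
number $k$ of steps is deterministic, and $k=n^{1-o(1)}$. Fix one of our
functions $f$, and let $\mu_a$ be its mean on $W_a$. Then
\[
 \mu_{a+1}-\mu_a=\frac{m\mu_a-\sum_{x\in B_a}f(x)}{|W_{a+1}|}.
\]
In absolute value, this increment is at most $n^{-1+o(1)}$ and its conditional
expectation is at most $n^{-1-\eps/2+o(1)}$. By Azuma's inequality,
$\mu_a\ge\eps/2$ for all $a$, except with probability $\exp(-n^{1-o(1)})$.

Whenever $\mu_a\ge\eps/2$, Hoeffding's inequality bounds the conditional
probability of $\sum_{x\in B_a}f(x)\le0$ by
\[
 e^{-\eps^2m/8}+n^{-\eps/2}\le\gamma/8 .
\]
By Azuma's inequality again, this event occurs for at most $\gamma k/4$ indices
$a$, except with probability $\exp(-n^{1-o(1)})$. So some outcome has this
property for all our functions. Then any pair $s,t$ is linked by all but
$3\gamma k/4+2\le\gamma k$ of the cores $\V(B_a)$, and these form an
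$\ell$-tiling.
\end{proof}

\subsection{Random pairs}

In the sparse range we use tiles on which $G$ is highly connected rather than
complete. We need the following standard estimate.

\begin{lemma}\label{lem:conn}
For $0<\eta<1$ there is $b>0$ such that, for large $u$ and
$pu\ge b^{-1}\log u$, the graph $\GG(u,p)$ has a separating set of fewer than
$(1-\eta)pu$ vertices with probability at most $e^{-bpu}$.
\end{lemma}

\begin{proof}
Suppose that such a set $T$ splits the other vertices into non-empty sets $A$
and $A'$ with no edges between them, where $a=|A|\le|A'|$. Then
$|A'|\ge\eta u/2$. If $a\le\eta pu/2$, the vertices of $A$ have degree less than
$(1-\eta/2)pu$. By Chernoff's bound, such a vertex exists with probability at
most $ue^{-\Omega(\eta^2pu)}$. For each larger $a$ we have $|T|\le2a/\eta$. So
there are at most $u^{5a/\eta}$ choices of $(A,T)$, and each occurs with
probability at most $e^{-\eta pua/2}$. Summing proves the claim for small $b$.
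\end{proof}

\begin{theorem}\label{thm:random}
Let $G\sim\GG(n,p)$ and $H\sim\GG(n,q)$ be independent.
\begin{enumerate}
\item For fixed $p,q\in(0,1)$, whp $\M(G,H)$ has a faithful transverse point if
$p+q>1$, and no transverse point if $p+q<1$.
\item For every $\eps$ there is $c>0$ such that for $n^{-c}\le p\le1/2$, whp
$\M(G,H)$ has a faithful transverse point if $1-q\le(1-\eps)p$, and no
transverse point if $1-q\ge(1+\eps)p$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both negative cases, whp the number of equations \eqref{eq:model} exceeds the
number $\binom{n+1}2$ of variables. The positive case of (1) follows from
Theorem~\ref{thm:dense}, since $F\sim\GG(n,pq)$ and whp all degree sums are
$(p+q+o(1))n$.

It remains to treat $1-q\le(1-\eps)p$ in (2). Here $q\ge1/2$. Put
\[
 m=\Bigl\lceil\frac{\log n}{10p}\Bigr\rceil,\qquad
 \kappa=\lceil(1-\eps/2)pm\rceil,\qquad \ell=\lceil n^{2c}\rceil ,
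\]
where $c$ will be small in terms of $\eps$. Then $m\le\ell$ for large $n$.

Split $N$ into $\lfloor\sqrt n\rfloor$ fixed parts of nearly equal size. By
Chernoff's bound and a union bound, whp every subset $X$ of a part with
$|X|\ge n^{1/10}$ contains a vertex with at least $(1-p)|X|$ $H$-neighbors in
$X$. Since $(1-p)^m\ge e^{-2pm}\ge n^{-1/5}/e$, greedy selection then finds an
$m$-clique of $H$ in every subset of a part with at least $n^{1/3}$ vertices. We
obtain disjoint $m$-cliques of $H$, each inside a part, covering all but
$n^{5/6}$ vertices. They depend only on the edges of $H$ inside the parts, on
which we now condition.

Fix $s\neq t$ and one of these cliques $B$, in a part containing neither $s$ nor
$t$. Split it as $B'\cup B''$ with $|B''|=\lfloor\eps m/4\rfloor$, and put
$W=B''\cap H(s)\cap H(t)$. Consider the following events.
\begin{enumerate}
\item[(a)] $G[B']$ is $\kappa$-connected, and every vertex of $B''\cup\{s,t\}$
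has at least $\kappa$ $G$-neighbors in $B'$.
\item[(b)] $|B\setminus H(s)|\le\kappa$ and $|B\setminus H(t)|\le\kappa$.
\item[(c)] $|W|\ge|B''|/5$, the graph $G[W]$ is connected, and $W$ meets both
$G(s)$ and $G(t)$.
\end{enumerate}
We have $pm\ge(\log n)/10$ and $\log m\le20c\,pm$. So for small $c$,
Lemma~\ref{lem:conn} applies to $G[B']$ with $\eta=\eps/4$. It also applies to
$G[W]$ after revealing $W$, which is independent of $G$. Together with
Chernoff's bound, this shows that (a)--(c) hold except with probability
$O(m)e^{-b_1pm}$, where $b_1>0$ depends only on $\eps$. For all sufficiently
small $c$ this is at most $n^{-b_2}$, with $b_2=\min(b_1/20,1/4)$.

Suppose that (a)--(c) hold. By (c) there is a path $Q$ in $G[W]$ from $G(s)$ to
$G(t)$. By (a), the graph $G[B\setminus Q]$ is $\kappa$-connected and contains
at least $\kappa$ $G$-neighbors of each of $s$ and $t$. By (b) and Menger's
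theorem, the paths required in Lemma~\ref{lem:tile} exist. So $\V(B)$ links $s$
and $t$.

For fixed $s,t$, these events are independent for different cliques. The parts
containing $s$ and $t$ hold a fraction $O(n^{-1/2})$ of the cliques. By
Chernoff's bound, whp every pair is linked by all but a fraction $3n^{-b_2}$ of
the cores $\V(B)$. If $c$ is so small that $\ell^{20}\le n^{b_2/2}$, these cores
form an $\ell$-tiling.

Finally, $F$ is whp $(p^2/8,1/3)$-mixing, and $p^2/8\ge n^{-1/30}$ for our
choice of $c$. Theorem~\ref{thm:complete} gives zigzags with at most
$n^{13/15}\le n/\ell^6$ vertices, and Theorem~\ref{thm:local} applies.
\end{proof}

\subsection{Counting zero patterns}

Without transversality, a surplus of equations is not in itself an obstruction.
We count zero patterns instead, in the spirit of \cite{RBG} and its application
to the minimum rank of random graphs in \cite{HHMS}.

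\begin{lemma}\label{lem:patterns}
Fix $G$, and put $M=\binom{n+1}2$ and $f=n+|E_G|$. The inverses of the
invertible complex symmetric matrices supported on the diagonal and the edges of
$G$ have at most $\binom Mf\sum_{j\le f}\binom Mj$ zero patterns.
\end{lemma}

\begin{proof}
Let $Y\subseteq\CC^M$ be the Zariski closure of the set of these inverses
$K^{-1}$. It is irreducible of dimension $f$. For generic $K$ the map
$X\mapsto KX+XK$ on symmetric matrices is invertible, since this is so at
$K=\one$. A generic affine subspace $A$ of codimension $f$ meets $Y$ in $\deg Y$
points, all of them inverses of such $K$. Each gives an isolated solution of
\[
 K\Sigma+\Sigma K=2\cdot\one,\qquad (K,\Sigma)\in\CC^f\times A,
\]
because near it the equation forces $\Sigma=K^{-1}$. These are $M$ equations of
bidegree at most $(1,1)$ in $f$ and $M-f$ variables. By the multihomogeneous
B\'ezout bound \cite{MS}, such a system has at most $\binom Mf$ isolated
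solutions. Thus $\deg Y\le\binom Mf$.

On an irreducible variety of dimension at most $f$ and degree $\Delta$, any $u$
linear forms have at most $\Delta\sum_{j\le f}\binom uj$ zero patterns. This
follows by induction on $u$. If the last form vanishes identically, omit it.
Otherwise apply the induction hypothesis to the variety, for the patterns in
which the last form is non-zero, and to the components of its hyperplane
section, for the remaining patterns. These components have dimension at most
$f-1$ and total degree at most $\Delta$. Now take $u=M$.
\end{proof}

\begin{theorem}\label{thm:none}
Let $G\sim\GG(n,p)$ and $H\sim\GG(n,q)$ be independent, with
$n^{-1/2}\le p\le1/2$ and $h(q)\ge(2+\eps)h(p)$. Then whp $\M(G,H)$ contains no
faithful matrix.
\end{theorem}

\begin{proof}
Whp $G$ is connected and $f=(1+o(1))pM$. Fix such a graph $G$. The non-zero
off-diagonal entries of a faithful matrix are then exactly the edges of $H$. By
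Lemma~\ref{lem:patterns}, this is possible for at most $2^{(2+o(1))h(p)M}$
graphs $H$. The hypothesis implies $\min(q,1-q)\ge p$, so the numbers of edges
and non-edges of $H$ are concentrated. Hence whp $H$ is a graph whose individual
probability is $2^{-(1+o(1))h(q)M}$. The product of the two bounds tends to
zero.
\end{proof}

For $n^{-1/2}\le p=o(1)$ the hypothesis holds whenever
$(2+2\eps)p\le1-q\le1/2$. In the sparse range of Theorem~\ref{thm:random}, the
threshold for $1-q$ is therefore determined up to a factor of two without
assuming transversality.

\begin{corollary}\label{cor:count}
The number of pairs of graphs on $N$ which have a faithful matrix is
$4^{(1-o(1))\binom n2}$.
\end{corollary}

\begin{proof}
There are $4^{\binom n2}$ pairs in total. For fixed $p=q\in(1/2,1)$, any set of
pairs of probability $1-o(1)$ has at least $4^{(h(p)-o(1))\binom n2}$ elements.
Apply Theorem~\ref{thm:random} and let $p$ tend to $1/2$.
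\end{proof}

For comparison, only $3^{\binom n2}$ pairs have no common non-edge.

\section{Examples, sharpness, and conjectures}

\begin{example}\label{ex:verify}
We verify Example~\ref{ex:cubes}. Let $G=H$ join $i$ and $j$ when $i-j$ is not a
cube modulo $n$. This graph is regular of degree $2(n-1)/3$, so any two vertices
have at least $n/3-2$ common neighbors. Its non-trivial eigenvalues are
$O(\sqrt n)$ by the bound on cubic Gauss sums. The expander mixing lemma
\cite{AS} then gives \eqref{eq:disc} with error $O(n^{3/2})$. So
Theorem~\ref{thm:dense} applies with $\eps=1/4$. It also applies whp to
$G=H\sim\GG(n,p)$ for fixed $p>1/2$, with $\eps$ small in terms of $p$.
\end{example}

\begin{example}\label{ex:sharp}
The degree condition cannot be relaxed to $\deg_Gv+\deg_Hv\ge\theta n$ for any
$\theta\in(0,1)$. Fix $q\in(\theta,1)$, and then $p\in(0,1/2)$ with
$3h(p)\le h(q)$. Whp the random pair has all degree sums at least $\theta n$,
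and its intersection is $(\eps,\eps)$-mixing with $\eps=(pq)^2/2$. By
Theorem~\ref{thm:none} it whp has no faithful matrix. Its relation is
nevertheless complete by Theorem~\ref{thm:complete}.
\end{example}

\begin{example}
The mixing hypothesis cannot be omitted. Split $N$ into two equal halves and let
$G$ and $H$ both be complete on each half. Give every pair across the halves to
exactly one of the graphs, so that each graph receives at least one. All degree
sums equal $3n/2-2$. By the decomposition theorem \cite[Theorem~3.23]{BKKR},
every matrix in the model is block-diagonal. So $(ij|\emptyset)$ holds on the
model for every edge $ij$ of $H$ across the halves. It is not in $\CIS{G,H}$,
because $G$ is connected. The relation is not even complete.
\end{example}

We expect that transversality can be dropped from the negative half of
Theorem~\ref{C}.

\begin{conjecture}
For fixed $p,q\in(0,1)$ with $p+q<1$, whp the random pair has no faithful
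matrix.
\end{conjecture}

A uniformly random pair has $p=q=1/2$ and lies exactly at the threshold. Here
the number of equations is less than the number of correlations with probability
tending to $1/2$. Our argument does not reach this case, since it needs a
surplus of parameters at every vertex.

\begin{conjecture}
The proportion of pairs of graphs on $N$ which have a faithful matrix tends to
$1/2$.
\end{conjecture}

\end{document}
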